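# Instance optimal adaptive Taylor approximation of parametric elliptic PDEs with a linear number of solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider elliptic diffusion equations whose coefficient depends affinely on countably many parameters. Chkifa, Cohen, DeVore and Schwab proved that an adaptive Taylor algorithm attains the benchmark algebraic rate under an $\ell^p$ assumption on the coefficient. Their rate is in terms of the number of retained terms, and not of the number of boundary value problems solved. We give a randomized algorithm that is instance optimal in terms of both. It needs only uniform ellipticity and access to majorants for the tails of the expansion of the coefficient. Suppose that the best approximation of the Taylor sequence in $\ell^2$ needs $n$ terms to reach a fixed fraction of a given tolerance. With probability $1-\delta$, the algorithm meets the tolerance with $O(n)$ terms and $O(n+\log(1/\delta))$ solves of one nominal problem. The solves are assumed exact, and logarithmically many have white noise data. The uniform error is at most a constant times the $\ell^1$ tail of the best $\lfloor n/2\rfloor$-term Taylor truncation. The constants depend only on the ellipticity ratio. Up to logarithmic factors, the number of other operations on scalars and functions is linear in $n$ plus the number of activated parameters. We also show that no method based on monotone index sets can have this property.

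## 1 Introduction

In uncertainty quantification and in optimization, one often needs a single approximation to the solutions $u(y)$ of a partial differential equation, valid for all values of a parameter vector $y$. We study this task for the model problem

$$-\operatorname{div}(a\nabla u)=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D,\qquad a(x,y)=\bar a(x)+\sum_{j\ge1}y_j\psi_j(x).$$

Here $D\subset\mathbb R^d$ is a bounded domain, $0\ne f\in H^{-1}(D)$, the functions $\bar a,\psi_j$ are bounded, and $y\in U:=[-1,1]^{\mathbb N}$. We assume throughout the uniform ellipticity condition $\mathbf{UEA}(r,R)$, namely $0<r\le a(x,y)\le R$ with $r<R$. It implies

$$\sum_{j\ge1}|\psi_j|\le\gamma\bar a,\qquad \gamma:=1-\beta,\qquad \beta:=r/R. \tag{1.1}$$

The space $V$ is $H^1_0(D)$ or a closed subspace of it, in which case $u(y)$ is the Galerkin solution. We equip $V$ with the inner product $\langle v,w\rangle:=\int_D\bar a\nabla v\cdot\nabla w$ and its norm $\|\cdot\|$. For $F\in L^2(D)^d$, let $SF\in V$ be the solution of the *nominal problem*

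$$\langle SF,v\rangle=\int_DF\cdot\nabla v,\qquad v\in V.$$

Let $\mathcal F$ be the set of finitely supported sequences of nonnegative integers, with unit vectors $e_j$ and degree $|\nu|:=\sum_j\nu_j$. The Taylor coefficients $t_\nu:=\partial^\nu u(0)/\nu!$ satisfy $t_0=u(0)$ and

$$t_\nu=-S\Big(\sum_{j:\,\nu_j\ne0}\psi_j\nabla t_{\nu-e_j}\Big),\qquad \nu\neq0, \tag{1.2}$$

see [7, §3]. For a $V$-valued sequence $c=(c_\nu)_{\nu\in\mathcal F}$, we write $\|c\|_q$ for the $\ell^q$ norm of $(\|c_\nu\|)$. We denote by $\sigma_n(c)_q$ the same quantity after removal of the $n$ largest entries. Stechkin's inequality reads

$$\sigma_n(c)_q\le(n+1)^{1/q-1/p}\|c\|_p,\qquad 0<p\le q. \tag{1.3}$$

If $(\|\psi_j\|_{L^\infty})\in\ell^p$ for some $p<1$, then $t=(t_\nu)\in\ell^p$ by [10, Theorem 1.2]. The best $n$-term Taylor truncations then converge uniformly on $U$ with rate $s:=1/p-1$. Chkifa, Cohen, DeVore and Schwab showed how to reach this rate adaptively. They work with *monotone* sets $\Lambda$, for which $\mu\le\nu\in\Lambda$ implies $\mu\in\Lambda$.

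**Theorem 1.1** ([7, Theorem 5.2]). *Assume $\mathbf{UEA}(r,R)$ and $(\|\psi_j\|_{L^\infty})\in\ell^p$ with $p<1$. Given $\varepsilon>0$, the bulk chasing algorithm of [7] returns a monotone set $\Lambda$ with $\sum_{\nu\notin\Lambda}\|t_\nu\|^2\le\varepsilon^2$ and*

$$\sup_{y\in U}\Big\|u(y)-\sum_{\nu\in\Lambda}t_\nu y^\nu\Big\|\le C\|t\|_{\ell^p_m}\#(\Lambda)^{-s},$$

*where $\|t\|_{\ell^p_m}$ is the $\ell^p$ norm of the sequence $\sup_{\mu\ge\nu}\|t_\mu\|$.*

This theorem matches the rate of a class of problems, and not the best approximation of the given solution. It also counts only the retained terms. Its authors observe, at the end of [7, §5], that their analysis gives a worse rate in terms of the number of boundary value problems solved.

The purpose of this paper is to remove both limitations. Our benchmark is

$$n(\varepsilon):=\min\{n:\ \sigma_n(t)_2\le\kappa\varepsilon\},\qquad \kappa:=\beta^2/15, \tag{1.4}$$

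in which all index sets compete. It is finite under $\mathbf{UEA}(r,R)$ alone.

Besides the data, our algorithms use *tail majorants*. These are bounded functions $\Psi_1\ge\Psi_2\ge\cdots$ such that

$$\sum_{j>J}(\psi_j/\bar a)^2\le\Psi_J,\qquad \Psi_J\to0\ \text{ almost everywhere}. \tag{1.5}$$

By (1.1) the tails themselves qualify, so this is a requirement of access and does not restrict the problem.

We count two kinds of work. A *solve* is an exact solution of the nominal problem. An *elementary operation* is a scalar operation, a random draw, or one linear combination, product, gradient or integral of functions on $D$.

Our main result is Theorem 5.4. Let $0<\varepsilon\le\|t_0\|$, $0<\delta\le1/2$ and $n=n(\varepsilon)$. With probability at least $1-\delta$, our algorithm returns coefficients $(c_\nu)_{\nu\in\Lambda}$ after $B$ solves, and

$$\|t-c\|_2\le\varepsilon,\qquad \#(\Lambda)\le Cn,\qquad B\le C\big(n+\log(1/\delta)\big),$$

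$$\sup_{y\in U}\Big\|u(y)-\sum_{\nu\in\Lambda}c_\nu y^\nu\Big\|\le C\,\sigma_{\lfloor n/2\rfloor}(t)_1 .$$

The constant $C$ depends only on $r/R$. There is no logarithmic factor in $B$, no dependence on the number of parameters, and no additive remainder in the error. For fixed $\delta$, the uniform error is thus at most $C\sigma_{\lfloor B/C\rfloor}(t)_1$. In particular, the rate of Theorem 1.1 holds with $B$ in place of $\#(\Lambda)$, and with $\|t\|_p$ in place of $\|t\|_{\ell^p_m}$, whenever $t\in\ell^p$ with $p<1$.

If the algorithm activates $J_*$ parameters, the number of elementary operations is $O(n+J_*)$ up to logarithmic factors. A logarithmic number of the solves have white noise data, which is an idealization when $V$ is infinite dimensional. As in [7], the benchmark is the tail of the Taylor sequence, and not the error of best uniform polynomial approximation.

Later work has gone beyond [7] in several directions; see [9] for a survey. Bachmayr, Cohen and Migliorati [2] improved the benchmark rates for locally supported $\psi_j$. Adaptive stochastic Galerkin methods [3, 5] attain optimal algebraic rates in the mean square sense for multilevel expansions. Their cost analysis includes spatial adaptivity, which ours does not. Compressed sensing [1, 13, 18] and sparse Fourier methods [14, 15] can recover index sets that are not monotone. Their best $n$-term guarantees involve a finite search set fixed in advance, an additive truncation error, and logarithmic factors in the number of samples. We know of no earlier algorithm for this problem that is instance optimal with a linear number of solves. The bound on $\#(\Lambda)$ alone could be obtained by coarsening an expensive approximation, as in [8], so the main content lies in the cost.

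We borrow three ideas:

- Soft thresholding preserves the contractivity of a fixed point map. This is used in [4, 12], and our Lemma 4.1 is a variant of [4, Lemma 4.1].
- A few dual problems with Gaussian data give estimates for many residual norms, as shown by Smetana, Zahm and Patera [19].
- Large entries of a vector can be found by hashing and bit testing [6, 11], and a product can be hashed by a fast convolution [17].

The Taylor recursion is triangular, so a single pass computes its thresholded fixed point. Randomness serves only to locate the nonzero entries of this fixed point and to certify the error.

In §2 we show that monotone sets cannot be instance optimal. The estimates on the recursion are collected in §3. In §4 we analyze a deterministic algorithm, which produces the right number of terms but may solve too many problems. This is repaired in §5. Space discretization is discussed in §6.

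## 2 The limits of monotone sets

The following example applies to any polynomial approximation on a monotone set, however its coefficients are computed.

**Proposition 2.1.** *Let $k\ge1$ and $n:=2\cdot4^k$. There are $c_k,C_k>0$ and, for all sufficiently small $\tau>0$, problems on $D=(0,2)$ with finitely many parameters that satisfy $\mathbf{UEA}(\frac12,\frac32)$ and*

$$\sigma_n(t)_1\le C_k\tau^{k+2},$$

*with the following property. Every $V$-valued polynomial $\pi$ whose exponents lie in a monotone set $\Lambda$ with $\#(\Lambda)\le(n/2)^{3/2}$ satisfies*

$$\sup_{y\in U}\|u(y)-\pi(y)\|\ge c_k\tau^{k+1}.$$

**Proof:** Let $M:=4^k$ and $\tau\le1/(4M)$. Let $w_1,\dots,w_k$ be the first Rademacher functions on $(0,1)$, extended by zero. Take $\bar a=1$ and

$$\psi_j=\tau w_j\quad(1\le j\le k),\qquad \psi_{k+i}=\tau\mathbf 1_{(1,2)}\quad(1\le i\le M).$$

Let $f$ act by $v\mapsto\int_DFv'$, where $F:=w_1\cdots w_k$. Then $\|t_0\|=1$, and (1.2) gives $\sum_{|\nu|=l}\|t_\nu\|\le(2M\tau)^l$. Hence

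$$\sum_{|\nu|\ge k+2}\|t_\nu\|\le2(2M\tau)^{k+2}. \tag{2.1}$$

The solution is given by

$$u'=\frac{F-q(y)}a,\qquad q(y):=\frac{\int_DF/a}{\int_D1/a}.$$

The integral of $Fw_1^{\nu_1}\cdots w_k^{\nu_k}$ is one if all the $\nu_j$ are odd, and zero otherwise. Set $\alpha:=(-\tau)^kk!$ and $Y:=\sum_{i=1}^My_{k+i}$. Expanding at $y=0$, we find

$$\int_DF/a=\alpha y_1\cdots y_k+O(|y|^{k+2}),\qquad \int_D1/a=2-\tau Y+O(|y|^2).$$

Consider the terms of $u'$ that have degree at most $k+1$ and involve a variable $y_{k+i}$. They add up to $-\frac14\alpha\tau y_1\cdots y_kY$ on $(0,1)$, and to the opposite quantity on $(1,2)$. They correspond to the $M$ indices

$$\nu^i:=e_1+\dots+e_k+e_{k+i},\qquad \|t_{\nu^i}\|=\tfrac{\sqrt2}4k!\,\tau^{k+1}.$$

There are at most $\binom{2k+1}{k}\le4^k$ other terms of degree at most $k+1$. The bound on $\sigma_n(t)_1$ therefore follows from (2.1).

A monotone set that contains all the $\nu^i$ has at least $2^k(M+1)>8^k$ elements. So some $\nu^i$ is not in $\Lambda$, and neither is any $\nu\ge\nu^i$. Average $y^{\nu^i}(u(y)-\pi(y))$ over the points with $y_j=\pm1$ on the support of $\nu^i$ and $y_j=0$ elsewhere. Only indices $\nu\ge\nu^i$ contribute, so $\pi$ drops out. By (2.1), the average is $t_{\nu^i}+O(\tau^{k+2})$. $\square$

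For these problems, take $\varepsilon=\tau^{k+3/2}$ and let $\tau\to0$. Then $n(\varepsilon)\le n$. Our algorithm uses $O(n)$ terms and solves, and its uniform error is $O(\tau^{k+3/2})$ by (3.4) below. Monotone sets need more than $(n/2)^{3/2}$ terms to come within any fixed factor of this error.

## 3 Estimates for the recursion

Define an operator $T$ on $V$-valued sequences by

$$(Tc)_\nu:=-S\Big(\sum_{j:\,\nu_j\ne0}\psi_j\nabla c_{\nu-e_j}\Big).$$

It raises the degree of each index by one. Let $t^0$ be the sequence whose only nonzero entry is $t_0$, at $\nu=0$. Then (1.2) reads $t=t^0+Tt$.

Let $\mathcal F_J$ be the set of indices supported in $\{1,\dots,J\}$, and let $Q_J$ denote the restriction of sequences to $\mathcal F_J$. The first estimate below follows the energy arguments of [2, 7].

**Lemma 3.1.** *We have $\|Tc\|_2\le\gamma\|c\|_2$. If $c$ is supported in $\mathcal F_J$, then*

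$$\|(I-Q_J)Tc\|_2^2\le\sum_\mu\int_D\Psi_J\,\bar a|\nabla c_\mu|^2. \tag{3.1}$$

**Proof:** We have $\|SF\|^2\le\int_D|F|^2/\bar a$. By the Cauchy–Schwarz inequality and (1.1),

$$\|(Tc)_\nu\|^2\le\gamma\sum_{j:\,\nu_j\ne0}\int_D|\psi_j||\nabla c_{\nu-e_j}|^2.$$

Summing over $\nu$ and using (1.1) again gives the first claim.

If $\nu\notin\mathcal F_J$, there is at most one $j$ with $\mu=\nu-e_j\in\mathcal F_J$, and this $j$ exceeds $J$. In that case $\|(Tc)_\nu\|^2\le\int_D\psi_j^2|\nabla c_\mu|^2/\bar a$. Summing over $\mu$ and $j>J$ gives (3.1). $\square$

It follows that $t=\sum_kT^kt^0\in\ell^2$. The residual $\operatorname{res}(c):=t^0+Tc-c$ equals $(I-T)(t-c)$, so

$$\|t-c\|_2\le\beta^{-1}\|\operatorname{res}(c)\|_2. \tag{3.2}$$

The next lemma converts $\ell^2$ bounds into uniform bounds.

**Lemma 3.2.** *Let $c$ have finite support $\Lambda$. For all $k\ge0$ and $1\le q\le2$,*

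$$\sup_{y\in U}\Big\|u(y)-\sum_{\nu\in\Lambda}c_\nu y^\nu\Big\|\le\|t-c\|_1, \tag{3.3}$$

$$\|t-c\|_q\le(\#(\Lambda)+k)^{1/q-1/2}\|t-c\|_2+\sigma_k(t)_q. \tag{3.4}$$

*If moreover $\#(\Lambda)\le An$ and $\|t-c\|_2\le A\sigma_{n-1}(t)_2$ for some $n\ge1$, then $\|t-c\|_q\le C\sigma_{\lfloor n/2\rfloor}(t)_q$, where $C$ depends only on $A$.*

**Proof:** For (3.3) we may assume $t\in\ell^1$, and it suffices to show that $u(y)=\sum_\nu t_\nu y^\nu$. For finitely supported $y$, multiplying (1.2) by $y^\nu$ and summing shows that the series solves the equation. For general $y$, let $y^J$ be its truncation to $J$ variables. Then

$$r\|\nabla(u(y)-u(y^J))\|_{L^2}\le\Big\|\sum_{j>J}|\psi_j||\nabla u(y)|\Big\|_{L^2}\to0$$

by dominated convergence. The series also passes to the limit, because $t\in\ell^1$.

For (3.4), apply Hölder's inequality on the union of $\Lambda$ and the indices of the $k$ largest $\|t_\nu\|$. Outside this union, $t-c=t$.

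Finally, let $k=\lfloor n/2\rfloor$. Applying (1.3) to $t$ without its $k$ largest entries gives

$$\sigma_{n-1}(t)_2\le(n-k)^{1/2-1/q}\sigma_k(t)_q.$$

Since $n-k\ge n/2$, the last claim follows from (3.4). $\square$

## 4 A thresholding algorithm

Fix $0<\varepsilon\le\|t_0\|$ and set

$$\theta:=\beta\varepsilon/5,\qquad \varepsilon_0:=\beta\theta/3=\kappa\varepsilon,\qquad \eta:=\beta\varepsilon_0/\|t_0\|.$$

Then $n:=n(\varepsilon)$ satisfies $n\ge1$ and $\sigma_n(t)_2\le\varepsilon_0<\sigma_{n-1}(t)_2$. Let $N^*$ be the smallest power of two with $N^*\ge9n/\beta^2$, so that $N^*<18n/\beta^2$. The algorithms do not know $n$ or $N^*$.

For $\lambda>0$, let $\Pi$ be the projection of $V$ onto its closed ball of radius $\lambda$. Let $H:=I-\Pi$ be the soft thresholding map,

$$Hv=(1-\lambda/\|v\|)_+\,v.$$

Both $\Pi$ and $H$ are 1-Lipschitz, as is true for the projection onto any closed convex set. We apply them to sequences entry by entry.

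The following procedure runs through the recursion one degree at a time. The sequences $z^k$ and $c^k$ are supported on indices of degree $k$.

**SWEEP($N$)**

Set $\lambda:=\theta/\sqrt N$, $z^0:=t^0$, $c^0:=Hz^0$ and $J_0:=1$. For $k=1,2,\dots$, as long as $c^{k-1}\ne0$:

- Find the smallest $J_k\ge J_{k-1}$ such that
$$\sum_\mu\int_D\Psi_{J_k}\bar a|\nabla c^{k-1}_\mu|^2\le\eta^2\|c^{k-1}\|_2^2. \tag{4.1}$$
- Set $z^k:=Q_{J_k}Tc^{k-1}$ and $c^k:=Hz^k$.

Return $z:=\sum_kz^k$ and $c:=\sum_kc^k=Hz$.

The integer $J_k$ exists by dominated convergence. It never exceeds

$$J(\varepsilon):=\min\{J\ge1:\ \|\Psi_J\|_{L^\infty}\le\eta^2\},$$

which may be infinite. Each $z^k$ has finite support, and $c^0\ne0$ because $\lambda<\|t_0\|$. By Lemma 3.1,

$$\|c^k\|_2\le\|z^k\|_2\le\gamma^k\|t_0\|,\qquad\text{hence}\qquad \|c\|_2\le\|t_0\|/\beta. \tag{4.2}$$

The procedure therefore stops, at the latest when $\gamma^k\|t_0\|\le\lambda$. If $\Lambda$ is the support of $c$, then

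$$\|z-c\|_2^2=\lambda^2\#(\Lambda)+\sum_{\nu\notin\Lambda}\|z_\nu\|^2. \tag{4.3}$$

**Lemma 4.1.** *The output of SWEEP($N$) satisfies*

$$\|\operatorname{res}(c)\|_2\le\|z-c\|_2+\varepsilon_0,\qquad \|z-c\|_2\le\beta^{-1}(\|\Pi t\|_2+\varepsilon_0). \tag{4.4}$$

*If $N\ge9n/\beta^2$, then $\|z-c\|_2\le\theta$, that is,*

$$\#(\Lambda)+\lambda^{-2}\sum_{\nu\notin\Lambda}\|z_\nu\|^2\le N. \tag{4.5}$$

**Proof:** We have $z=t^0+Tc-\Delta$, where $\Delta:=\sum_k(I-Q_{J_k})Tc^{k-1}$. The terms of this sum have disjoint supports. Thus (3.1), (4.1) and (4.2) give $\|\Delta\|_2\le\eta\|c\|_2\le\varepsilon_0$, which proves the first inequality in (4.4).

Next, $t-z=T(t-c)+\Delta$ and $t-c=\Pi t+(Ht-Hz)$. Consequently

$$\|t-z\|_2\le\gamma\big(\|\Pi t\|_2+\|t-z\|_2\big)+\varepsilon_0,$$

so that $\beta\|t-z\|_2\le\gamma\|\Pi t\|_2+\varepsilon_0$. The second inequality in (4.4) now follows from

$$\|z-c\|_2=\|\Pi z\|_2\le\|\Pi t\|_2+\|t-z\|_2$$

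and $\beta+\gamma=1$.

If $N\ge9n/\beta^2$, then $n\lambda^2\le\varepsilon_0^2$, and

$$\|\Pi t\|_2^2=\sum_\nu\min\{\lambda^2,\|t_\nu\|^2\}\le n\lambda^2+\sigma_n(t)_2^2\le2\varepsilon_0^2.$$

Hence $\|z-c\|_2\le3\varepsilon_0/\beta=\theta$. By (4.3), this is (4.5). $\square$

**ALGORITHM 1**

Compute $t_0$. For $N=1,2,4,\dots$:

- Run SWEEP($N$), and abandon it as soon as $c$ has more than $N$ nonzero entries.
- If it is completed and $\|z-c\|_2\le\theta$, output $c$ and stop.

**Theorem 4.2.** *Assume $\mathbf{UEA}(r,R)$, and let tail majorants (1.5) be given. For $0<\varepsilon\le\|t_0\|$ and $n=n(\varepsilon)$, Algorithm 1 returns a sequence $c$ with support $\Lambda$ such that*

$$\|t-c\|_2\le\varepsilon,\qquad \#(\Lambda)\le18\beta^{-2}n, \tag{4.6}$$

*and*

$$\sup_{y\in U}\Big\|u(y)-\sum_{\nu\in\Lambda}c_\nu y^\nu\Big\|\le\|t-c\|_1\le C\sigma_{\lfloor n/2\rfloor}(t)_1, \tag{4.7}$$

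*where $C$ depends only on $r/R$.*

**Proof:** By Lemma 4.1, the algorithm stops at some $N\le N^*$. At that point, (3.2) and (4.4) give $\|t-c\|_2\le\beta^{-1}(\theta+\varepsilon_0)\le\varepsilon$. This proves (4.6). Since $\varepsilon<\kappa^{-1}\sigma_{n-1}(t)_2$, Lemma 3.2 yields (4.7). $\square$

The $c_\nu$ are approximations of the Taylor coefficients. The set $\Lambda$ is also near optimal for the exact coefficients, since $\sum_{\nu\notin\Lambda}\|t_\nu\|\le\|t-c\|_1$.

Algorithm 1 computes every entry of $z$. With $J$ activated parameters this may take of the order of $nJ$ solves, although at most $N$ entries survive the thresholding.

## 5 A randomized algorithm

We now find the surviving entries without computing the others. This requires a way of estimating norms without solving, a search procedure, and a stopping test. We write $|\cdot|$ for the Euclidean norm of $\mathbb C^m$.

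**Gaussian probes.** A *probe* is a standard Gaussian element $g$ of the Hilbert space $V$. Its usefulness comes from the identity

$$\langle SF,g\rangle=\int_DF\cdot\nabla g, \tag{5.1}$$

whose right side requires no solve.

If $\dim V<\infty$, a probe is obtained from one solve, as $g=S(\sqrt{\bar a}\,W)$. Here $W$ is a standard Gaussian vector in any finite dimensional subspace of $L^2(D)^d$ that contains $\sqrt{\bar a}\,\nabla V$.

If $\dim V=\infty$, then $W$ is white noise and $v\mapsto\langle v,g\rangle$ is the isonormal Gaussian process on $V$. We still count one solve for generating $g$, and one integral for evaluating (5.1). The algorithm evaluates probes only on the span of a fixed countable family, where this process has a linear version. Corollary 6.1 avoids this idealization.

Given $m$ independent probes, define the *sketch*

$$\Phi v:=m^{-1/2}\big(\langle v,g_1\rangle,\dots,\langle v,g_m\rangle\big),$$

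and extend it complex linearly.

**Lemma 5.1.** *For any fixed finite family $(v_i)$ in $V$, with probability at least $1-2e^{-m/22}$,*

$$\tfrac12\sum_i\|v_i\|^2\le\sum_i|\Phi v_i|^2\le\tfrac32\sum_i\|v_i\|^2.$$

**Proof:** Normalize so that $\sum_i\|v_i\|^2=1$. Diagonalizing the Gram matrix shows that $\sum_i\langle v_i,g\rangle^2$ is a convex combination of squares of standard normal variables. By Jensen's inequality, its moment generating function is at most that of a single such square. The Chernoff bounds for $\chi^2_m/m$ therefore apply. They bound the two deviation probabilities by $\exp(-\frac m2(x-1-\log x))$ with $x=\frac12$ and $x=\frac32$. Both are at most $e^{-m/22}$. $\square$

**Hashing.** Given $N$ and $J$, let

$$\ell:=2+\lceil\log_2(NJ)\rceil,$$

let $P$ be the smallest prime with $P\ge66N\ell$, and let $\omega:=e^{2\pi\mathrm i/P}$. Draw $\xi$ and $\chi$ independently and uniformly from $\mathbb Z_P^J$. For distinct $\nu,\nu'\in\mathcal F_J$ of degree less than $P$,

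$$\mathbb P(\xi\cdot\nu=\xi\cdot\nu')=1/P,\qquad \mathbb E\,\omega^{\chi\cdot(\nu-\nu')}=0, \tag{5.2}$$

where the products are taken in $\mathbb Z_P$. For a sequence $x$ and a set $Z\subset\{1,\dots,J\}$, define

$$X_i(x,Z):=\sum_{\substack{\nu\in\mathcal F_J,\ \xi\cdot\nu=i\\ \operatorname{supp}\nu\cap Z=\emptyset}}\omega^{\chi\cdot\nu}x_\nu,\qquad i\in\mathbb Z_P.$$

Let $c$ be a known sequence on $\mathcal F_J$, with at most $N$ nonzero entries, all of degree at most $k$ for some $k\geq 1$. Put

$$\varphi_i:=\sum_{j\le J,\ j\notin Z,\ \xi_j=i}\omega^{\chi_j}\psi_j.$$

The support of $\mu+e_j$ avoids $Z$ exactly when $j\notin Z$ and the support of $\mu$ avoids $Z$. Hence

$$X_i(\Phi Tc,Z)=-\Phi S\Big(\sum_{i'\in\mathbb Z_P}\varphi_{i-i'}X_{i'}(\nabla c,Z)\Big).$$

The inner sum is a cyclic convolution, and $\Phi S$ is evaluated by (5.1). Using the fast Fourier transform, all the $X_i(\Phi Tc,Z)$ are obtained without any solve, in

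$$O(J+Nk+P\log P+Pm) \tag{5.3}$$

elementary operations. The same holds with $\operatorname{res}(c)$ in place of $Tc$.

**Locating the large entries.** Consider step $k$ of a sweep. Let $J=J_k$, and let $\Lambda_{k-1}$ be the support of $c^{k-1}$. The following procedure proposes indices $\mu+e_j$, reading $j$ one binary digit at a time.

**LOCATE**

Repeat the following trial $6km$ times, independently:

- Draw $\xi$ and $\chi$. Draw a set $Z\subset\{1,\dots,J\}$ that contains each element independently with probability $1/k$.
- For $l=1,\dots,\ell$, let $Z_l$ consist of the elements of $Z$ whose $l$-th binary digit is 1. Compute $X_{i,l}:=X_i(\Phi z^k,Z_l)$ for all $i\in\mathbb Z_P$.
- For each $i$, let $j$ be the $\ell$-digit integer whose $l$-th digit is 1 exactly when $|X_{i,l}|\le\lambda/4$. If $1\le j\le J$ and there is a unique $\mu\in\Lambda_{k-1}$ with $\xi\cdot\mu=i-\xi_j$, propose $\mu+e_j$.

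**Lemma 5.2.** *Fix $\Phi$ and $k\le N$. Let $\Lambda_k$ be a set of indices such that $\#(\Lambda_{k-1})+\#(\Lambda_k)\le N$ and*

$$|\Phi z^k_\nu|>\lambda/2\quad(\nu\in\Lambda_k),\qquad \sum_{\nu\notin\Lambda_k}|\Phi z^k_\nu|^2\le2N\lambda^2.$$

*Then LOCATE proposes any given $\nu\in\Lambda_k$ with probability at least $1-e^{-m}$.*

**Proof:** Since $z^k_\nu\ne0$, we can write $\nu=\mu+e_j$ with $\mu\in\Lambda_{k-1}$ and $j\le J$. Consider one trial. The support of $\nu$ has at most $k$ elements, so

$$\mathbb P\big(Z\cap\operatorname{supp}\nu=\{j\}\big)\ge\frac1k\Big(1-\frac1k\Big)^{k-1}\ge\frac1{ek}.$$

Fix such a $Z$, and set $i:=\xi\cdot\nu$. Say that a collision occurs if $\xi\cdot\nu'=i$ for another $\nu'\in\Lambda_k$, or if $\xi\cdot\mu'=\xi\cdot\mu$ for another $\mu'\in\Lambda_{k-1}$. By (5.2), this has probability at most $N/P$.

Let $Y_l$ be the contribution of the indices outside $\Lambda_k$ to $X_{i,l}$. Averaging first over $\chi$ and then over $\xi$, we obtain $\mathbb E|Y_l|^2\le2N\lambda^2/P$ from (5.2). By Markov's inequality, the probability that $|Y_l|>\lambda/4$ for some $l$ is at most $32N\ell/P$.

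Since $33N\ell/P\le1/2$, with probability at least $1/2$ there is no collision and all $|Y_l|\le\lambda/4$. On this event there are two cases for each $l$.

- If the $l$-th digit of $j$ is 1, then $Z_l$ meets $\operatorname{supp}\nu$. Thus $|X_{i,l}|=|Y_l|\le\lambda/4$.
- If it is 0, then $Z_l$ avoids $\operatorname{supp}\nu$. Thus $|X_{i,l}|\ge|\Phi z^k_\nu|-|Y_l|>\lambda/4$.

The trial therefore reads $j$ correctly, finds $\mu$, and proposes $\nu$. Each trial succeeds with probability at least $1/(2ek)\ge1/(6k)$, and the lemma follows. $\square$

**Estimating the residual.** The procedure **ESTIMATE** takes $c$, $J$ and a sketch $\Phi'$ with $m$ probes. It sets $x:=\Phi'Q_J\operatorname{res}(c)$ and computes

$$E:=\sum_{i\in\mathbb Z_P}|X_i(x,\emptyset)|^2$$

for $m$ independent draws of $(\xi,\chi)$. It returns the square root $\hat\rho$ of a median of these values.

**Lemma 5.3.** *Let $c$ be fixed, with support $\Lambda\subset\mathcal F_J$. Assume that $0\in\Lambda$, that $\#(\Lambda)\le N$, and that $|\nu|<N$ on $\Lambda$. With probability at least $1-3e^{-m/22}$,*

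$$\tfrac12\|Q_J\operatorname{res}(c)\|_2\le\hat\rho\le\tfrac32\|Q_J\operatorname{res}(c)\|_2. \tag{5.4}$$

**Proof:** Fix $\Phi'$. We may assume $x\ne0$, since otherwise $E=0=\|x\|_2^2$. Consider the polynomial $x(\zeta):=\sum_\nu x_\nu\zeta^\nu$. Parseval's identity on $\mathbb Z_P$ gives

$$E=\frac1P\sum_{l\in\mathbb Z_P}|x(\zeta^l)|^2,\qquad \zeta^l:=(\omega^{\chi_j+l\xi_j})_{j\le J}.$$

Since $P$ is prime, the points $\zeta^l$ are pairwise independent. Each is distributed like a vector $\zeta$ of independent uniform $P$-th roots of unity. Let $Y:=|x(\zeta)|^2/\|x\|_2^2$. The degree of $x$ is less than $P$, so $\mathbb EY=1$. Therefore

$$\mathbb EE=\|x\|_2^2,\qquad \operatorname{Var}E\le\|x\|_2^4\,\mathbb EY^2/P.$$

To bound $\mathbb EY^2$, we use the special form of the support of $x$. For scalars $v_0,\dots,v_J$, the multinomial formula and the orthogonality of monomials of degree at most $\ell<P$ give

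$$\mathbb E\Big|v_0+\sum_{j\ge1}v_j\zeta_j\Big|^{2\ell}=\sum_{|\alpha|=\ell}\Big(\frac{\ell!}{\alpha!}\Big)^2|v^\alpha|^2\le\ell^\ell\Big(\sum_{j\ge0}|v_j|^2\Big)^\ell.$$

By Minkowski's inequality in $L^\ell$, the resulting bound also holds for $v_j\in\mathbb C^m$.

The support of $x$ lies in $\Lambda+\{0,e_1,\dots,e_J\}$. We can thus split $x$ into at most $N$ disjointly supported pieces $x^\mu$, each of the form $\zeta^\mu(v_0+\sum_jv_j\zeta_j)$. It follows that

$$\big(\mathbb E|x(\zeta)|^{2\ell}\big)^{1/(2\ell)}\le\sqrt\ell\sum_\mu\|x^\mu\|_2\le\sqrt{\ell N}\,\|x\|_2.$$

In other words, $\mathbb EY^\ell\le(\ell N)^\ell$. Since $\mathbb EY=1$, Hölder's inequality gives

$$\mathbb EY^2\le(\mathbb EY^\ell)^{1/(\ell-1)}\le\ell N(\ell N)^{1/(\ell-1)}\le4\ell N,$$

where we used $\ell\le2^{\ell-1}$ and $N\le2^{\ell-1}$.

By Chebyshev's inequality, $E$ lies outside $[\frac12\|x\|_2^2,\frac32\|x\|_2^2]$ with probability at most $16\ell N/P\le1/4$. By Hoeffding's inequality, the median lies outside this interval with probability at most $e^{-m/8}$. Combining this with Lemma 5.1 for $\Phi'$ proves (5.4). $\square$

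The algorithm uses two independent sequences of probes, which are generated when first needed and reused afterwards.

**ALGORITHM 2**

Compute $t_0$. For $N=1,2,4,\dots$:

- Set $m:=\lceil22\log(16N/\delta)\rceil$. Form $\Phi$ and $\Phi'$ from the first $m$ probes of the two sequences.
- Run SWEEP($N$) with the following change at each step $k\ge1$. Call LOCATE, and *select* the proposed indices $\nu$ with $|\Phi z^k_\nu|>\lambda/2$, evaluating this quantity by (5.1). Solve for $z^k_\nu$ and set $c^k_\nu:=Hz^k_\nu$ at the selected indices only. Set $c^k_\nu:=0$ elsewhere.
- Abandon the sweep, before any further solve, as soon as more than $9N$ indices have been selected in it or $c$ has more than $N$ nonzero entries.
- If the sweep is completed, call ESTIMATE with $c$, $\Phi'$ and the last value $J$ of $J_k$. If $\hat\rho\le2\theta$, output $c$ and stop.

**Theorem 5.4.** *Assume $\mathbf{UEA}(r,R)$, and let tail majorants (1.5) be given. Let $0<\varepsilon\le\|t_0\|$, $0<\delta\le1/2$ and $n=n(\varepsilon)$. With probability at least $1-\delta$, Algorithm 2 terminates and the following statements hold.*

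*(i) Its output satisfies (4.6) and (4.7).*

*(ii) The number of solves, counting one for each probe, satisfies*

$$B\le324\,\beta^{-2}n+44\log\frac{288\,n}{\beta^2\delta}+3\le C\big(n+\log(1/\delta)\big).$$

*(iii) Let $J_*\le J(\varepsilon)$ be the largest value of $J_k$ that is used. The number of elementary operations is at most*

$$C\big(nL^7+J_*L^5\big),\qquad L:=\log\frac{2nJ_*\|t_0\|}{\varepsilon\delta}.$$

*The constants $C$ depend only on $r/R$.*

**Proof:** We may imagine that the modified sweep is run for every power of two $N$, regardless of the stopping test.

*Properties of all modified sweeps.* Setting entries to zero does not increase norms, so (4.2) remains valid. In a completed sweep, $c$ has at most $N$ nonzero entries, and their degrees form an interval starting at $0$. The assumptions of Lemma 5.3 therefore hold. Since $\Psi_J\le\Psi_{J_k}$ for every $k$, we obtain from (3.1) and (4.1) that

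$$\|(I-Q_J)\operatorname{res}(c)\|_2=\|(I-Q_J)Tc\|_2\le\eta\|c\|_2\le\varepsilon_0. \tag{5.5}$$

The sweeps are independent of the second sequence of probes and of the draws made in ESTIMATE. Moreover $e^{-m/22}\le\delta/(16N)$. By Lemma 5.3, the bound (5.4) holds after all completed sweeps, except with probability at most

$$\sum_{N=1,2,4,\dots}\frac{3\delta}{16N}=\frac{6\delta}{16}.$$

*The sweep with $N=N^*$.* Let $z$, $c$ and $\Lambda$ now refer to the unmodified SWEEP($N^*$). They are deterministic and satisfy (4.5). Apply Lemma 5.1 to each $z_\nu$ with $\nu\in\Lambda$, and to the family $(z_\nu)_{\nu\notin\Lambda}$. Except with probability at most $2(N+1)e^{-m/22}\le4\delta/16$, we have

$$|\Phi z_\nu|>\lambda/2\quad(\nu\in\Lambda),\qquad \sum_{\nu\notin\Lambda}|\Phi z_\nu|^2\le2N\lambda^2. \tag{5.6}$$

Fix a sketch $\Phi$ that satisfies (5.6). Then at most $N+8N$ indices satisfy $|\Phi z_\nu|>\lambda/2$.

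Suppose that the modified and unmodified sweeps agree up to $c^{k-1}\ne0$. Then $k\le N$, and both have the same $J_k$ and $z^k$. Lemma 5.2 applies, with $\Lambda_k$ the set of elements of $\Lambda$ of degree $k$. If all of them are proposed, they are all selected. Any other selected index is thresholded to zero, so the two sweeps also produce the same $c^k$.

By a union bound over $\Lambda$, the sweeps agree at every step, except with probability at most $Ne^{-m}\le\delta/16$. When they agree, the modified sweep is not abandoned.

The three exceptional probabilities add up to less than $\delta$. From now on, we assume that none of the exceptional events occurs.

*Proof of (i).* For $N=N^*$, Lemma 4.1 gives $\|\operatorname{res}(c)\|_2\le\theta+\varepsilon_0\le\frac43\theta$. Then $\hat\rho\le2\theta$ by (5.4), so the algorithm stops at some $N\le N^*$. When it stops, (5.4) and (5.5) give

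$$\|\operatorname{res}(c)\|_2\le4\theta+\varepsilon_0\le5\theta.$$

By (3.2), $\|t-c\|_2\le\varepsilon$. Also $\#(\Lambda)\le N^*$. This proves (4.6), and (4.7) follows from Lemma 3.2 as before.

*Proof of (ii).* There is one solve for $t_0$, and there are at most $9N$ solves in the sweep with parameter $N$. The probes account for at most $2\lceil22\log(16N^*/\delta)\rceil$ more. Summing over $N\le N^*<18n/\beta^2$ gives the bound.

*Proof of (iii).* If $c^k\ne0$, then $\gamma^k\|t_0\|>\lambda$ by (4.2). So each sweep has $O(L)$ steps. The quantities $k$, $\ell$, $m$ and $\log P$ are all $O(L)$, and $P=O(NL)$. The cost (5.3) is therefore $O(J_*+NL^2)$.

A trial of LOCATE performs $\ell$ such computations and proposes at most $P$ indices. We store indices as sorted lists of length $k$, kept in balanced search trees. For a proposed $\nu$, checking for repetition, retrieving the $c_{\nu-e_j}$ and evaluating $\Phi z^k_\nu$ take $O(L^3)$ operations. A trial thus costs $O(J_*L+NL^4)$.

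There are $O(L^2)$ trials in each step, so a sweep costs $O(J_*L^4+NL^7)$. This bound also covers the search for $P$ by a sieve, and the call to ESTIMATE. It covers the search for $J_k$ as well, which takes $O(N+J_*)$ operations if the sum $\sum_\mu|\nabla c^{k-1}_\mu|^2$ is formed first. There are $O(L)$ sweeps, and their parameters $N$ add up to $O(n)$. This proves (iii). $\square$

Under the usual summability assumptions, the term $J_*$ does not affect the order of the cost.

**Corollary 5.5.** *In the setting of Theorem 5.4, assume that $t\in\ell^p$ with $p<1$, and that $\|\Psi_J\|_{L^\infty}=O(J^{-2s-1})$, where $s=1/p-1$. For an integer $M\ge1$, take $\varepsilon=\|t_0\|M^{-s-1/2}$. With probability at least $1-\delta$, Algorithm 2 reaches uniform error $O(M^{-s})$ with $O(M+\log(1/\delta))$ solves and $O(M\log^7(2M/\delta))$ elementary operations. The constants are independent of $M$ and $\delta$.*

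**Proof:** We have $n(\varepsilon)=O(M)$ by (1.3), and $J(\varepsilon)=O(M)$ by the assumption on $\Psi_J$. The cost bounds follow from Theorem 5.4. The error bound follows from (3.3), from (3.4) with $q=1$ and $k=M$, and from (1.3). $\square$

The corollary applies under the assumptions of Theorem 1.1, once the $\psi_j$ are ordered by decreasing norm. Indeed, we may take $\Psi_J=r^{-2}\sum_{j>J}\|\psi_j\|^2_{L^\infty}$ and use (1.3).

It also applies under the weighted assumption of [2]. There, $\|\sum_j\rho_j|\psi_j|/\bar a\|_{L^\infty}<1$ for weights $\rho_j>1$ with $(\rho_j^{-1})\in\ell^q$ and $1/q=s+1/2$. It is proved in [2] that $t\in\ell^p$, and with the weights in increasing order we may take $\Psi_J=\rho_J^{-2}$.

## 6 Space discretization

Let $V=H_0^1(D)$. Since the preceding results hold in any closed subspace, they apply to a finite element space $V_h$ with the same constants. For linear elements and piecewise constant coefficients, each elementary operation has a cost at most proportional to the number of elements. The benchmark may still be that of the continuous problem. Let $R_h$ be the orthogonal projection of $V$ onto $V_h$.

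**Corollary 6.1.** *In the setting of Theorem 5.4, let $\varepsilon\le\|t_0\|/2$. Let $V_h$ be finite dimensional, with $\|t-R_ht\|_2\le\beta\kappa\varepsilon/2$. Let $n=n(\varepsilon/2)$ refer to the continuous problem. With probability at least $1-\delta$, Algorithm 2 applied in $V_h$ returns $c$ with $\|t-c\|_2\le2\varepsilon$ and $\#(\Lambda)\le18\beta^{-2}n$. On the same event, (4.7) holds for the continuous solution, and the cost bounds (ii) and (iii) of Theorem 5.4 hold.*

**Proof:** The discrete Taylor sequence satisfies $t_h=R_h(t^0+Tt_h)$. Hence

$$t-t_h=(t-R_ht)+R_hT(t-t_h),$$

and Lemma 3.1 gives $\|t-t_h\|_2\le\kappa\varepsilon/2$. It follows that $\sigma_n(t_h)_2\le\kappa\varepsilon$, so the discrete benchmark is at most $n$. We also have $\varepsilon\le\|R_ht_0\|\le\|t_0\|$. Now apply Theorem 5.4 in $V_h$, and then Lemma 3.2 in $V$. $\square$

In [7, §6], the adaptive choice of a different discretization for each coefficient is left as a future objective. Algorithm 1 achieves this in an instance optimal way, as far as the number of degrees of freedom is concerned.

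Let $(\phi_i)$ be a Riesz basis of $V$, for example a wavelet basis. We normalize it so that, for some $\alpha>0$,

$$\alpha^2\sum_iw_i^2\le\Big\|\sum_iw_i\phi_i\Big\|^2\le\sum_iw_i^2.$$

For a $V$-valued sequence $c$, let $\operatorname{dof}(c)$ be the total number of nonzero coordinates of the $c_\nu$ in this basis. We replace the thresholding map by

$$Hv:=\operatorname*{argmin}_{w=\sum_iw_i\phi_i}\Big\{\tfrac12\|v-w\|^2+\lambda\sum_i|w_i|\Big\}. \tag{6.1}$$

**Theorem 6.2.** *Under the assumptions of Theorem 4.2, let $\bar n$ be the smallest value of $\operatorname{dof}(w)$ among the sequences with $\|t-w\|_2\le\kappa\varepsilon$. With $H$ given by (6.1) and evaluated exactly, Algorithm 1 returns $c$ with*

$$\|t-c\|_2\le\varepsilon,\qquad \operatorname{dof}(c)\le72(\alpha\beta)^{-2}\,\bar n.$$

**Proof:** The penalty in (6.1) is the support function of the closed convex set

$$K:=\{v:\ |\langle v,\phi_i\rangle|\le\lambda\ \text{ for all } i\}.$$

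By Moreau's decomposition [16], $H=I-\Pi$, where $\Pi$ is now the projection onto $K$. Since $K$ contains the ball of radius $\lambda$, the sweep terminates. The proofs of (4.2) and (4.4) are unchanged.

If the $i$-th coordinate of $Hv$ is nonzero, minimality in the direction $\phi_i$ gives $|\langle\Pi v,\phi_i\rangle|=\lambda$. The upper Riesz bound implies $\sum_i|\langle\Pi v,\phi_i\rangle|^2\le\|\Pi v\|^2$. Therefore

$$\lambda^2\operatorname{dof}(c)\le\|z-c\|_2^2. \tag{6.2}$$

Next, let $v$ have $k$ nonzero coordinates. Comparing the values of the functional in (6.1) at $Hv$ and at $v$, we find

$$\tfrac12\|\Pi v\|^2\le\lambda\sum_{i:\,v_i\ne0}|v_i-(Hv)_i|\le\lambda\sqrt k\,\alpha^{-1}\|\Pi v\|.$$

Thus $\|\Pi v\|\le2\lambda\sqrt k/\alpha$. Apply this to each entry of a sequence $w$ that realizes $\bar n$. For $N\ge36\bar n/(\alpha\beta)^2$ we obtain

$$\|\Pi t\|_2\le\|t-w\|_2+2\lambda\sqrt{\bar n}/\alpha\le2\varepsilon_0.$$

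Then (4.4) gives $\|z-c\|_2\le\theta$. By (6.2), such a sweep is not abandoned. So the algorithm stops at some $N<72\bar n/(\alpha\beta)^2$, and $\operatorname{dof}(c)\le N$ by (6.2). The error bound follows as in Theorem 4.2. $\square$

Theorem 6.2 makes no claim about arithmetic cost. A bound of that kind would require inexact adaptive solvers for the nominal problem and for (6.1), which we have not analyzed.

## References

[1] B. Adcock, S. Brugiapaglia, N. Dexter and S. Moraga, *On efficient algorithms for computing near-best polynomial approximations to high-dimensional, Hilbert-valued functions from limited samples*, arXiv:2203.13908.

[2] M. Bachmayr, A. Cohen and G. Migliorati, *Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients*, ESAIM: M2AN 51, 321–339, 2017.

[3] M. Bachmayr, H. Eisenmann and I. Voulis, *Adaptive stochastic Galerkin finite element methods: optimality and non-affine coefficients*, arXiv:2503.18704.

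[4] M. Bachmayr and R. Schneider, *Iterative methods based on soft thresholding of hierarchical tensors*, arXiv:1501.07714.

[5] M. Bachmayr and I. Voulis, *An adaptive stochastic Galerkin method based on multilevel expansions of random fields: convergence and optimality*, arXiv:2109.09136.

[6] M. Charikar, K. Chen and M. Farach-Colton, *Finding frequent items in data streams*, Theoret. Comput. Sci. 312, 3–15, 2004.

[7] A. Chkifa, A. Cohen, R. DeVore and C. Schwab, *Sparse adaptive Taylor approximation algorithms for parametric and stochastic elliptic PDEs*, ESAIM: M2AN 47, 253–280, 2013. Numbering refers to the preprint of June 17, 2011.

[8] A. Cohen, W. Dahmen and R. DeVore, *Adaptive wavelet methods for elliptic operator equations: convergence rates*, Math. Comp. 70, 27–75, 2001.

[9] A. Cohen and R. DeVore, *Approximation of high-dimensional parametric PDEs*, Acta Numerica 24, 1–159, 2015.

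[10] A. Cohen, R. DeVore and C. Schwab, *Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's*, Anal. Appl. 9, 11–47, 2011.

[11] G. Cormode and S. Muthukrishnan, *What's hot and what's not: tracking most frequent items dynamically*, ACM Trans. Database Syst. 30, 249–278, 2005.

[12] S. Dahlke, M. Fornasier and T. Raasch, *Multilevel preconditioning and adaptive sparse solution of inverse problems*, Math. Comp. 81, 419–446, 2012.

[13] N. Dexter, H. Tran and C. Webster, *A mixed $\ell_1$ regularization approach for sparse simultaneous approximation of parameterized PDEs*, arXiv:1812.06174.

[14] C. Gross, M. Iwen, L. Kämmerer and T. Volkmer, *Sparse Fourier transforms on rank-1 lattices for the rapid and low-memory approximation of functions of many variables*, arXiv:2012.09889.

[15] L. Kämmerer, D. Potts and F. Taubert, *The uniform sparse FFT with application to PDEs with random coefficients*, arXiv:2109.04131.

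[16] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France 93, 273–299, 1965.

[17] R. Pagh, *Compressed matrix multiplication*, ACM Trans. Comput. Theory 5, Article 9, 2013.

[18] H. Rauhut and C. Schwab, *Compressive sensing Petrov–Galerkin approximation of high-dimensional parametric operator equations*, arXiv:1410.4929.

[19] K. Smetana, O. Zahm and A. T. Patera, *Randomized residual-based error estimators for parametrized equations*, SIAM J. Sci. Comput. 41, A900–A926, 2019.
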